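# Dimension-Free Mixing, Transportation Inequalities and Sampling for Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switched affine systems on $\mathbb R^n$ with standard Gaussian noise, where the mode is selected by a partition of the state space into $M$ convex regions and every system matrix has norm at most $\gamma<1$. The dynamics are discontinuous, and the known bounds on their convergence are exponential in $n$. We prove that the relaxation time is bounded independently of $n$ and polynomially in $M$. For linear modes, $\gamma\ge1/2$ and large $M$, its worst-case value is $M^{\Theta(\Lambda)}$, where $\Lambda=\sum_{k\ge1}\gamma^{2k}/(1-\gamma^{2k})$. We deduce a transport-entropy inequality for the law of a single trajectory. It gives Gaussian concentration for unbounded rewards, with a constant that is linear in $n$, which is optimal. Without convexity, two regions already allow a mixing time exponential in $n$.

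## 1 Introduction

**Motivation.** In average-reward control, a policy is evaluated by averaging a reward such as $r(x)=\|x\|$ along one trajectory. Naeem and Pajic (2022a) asked when this average concentrates exponentially, and how the constant depends on stability. For a linear system with $\|A\|_2\le\gamma$, their constant is of order $(1-\gamma)^{-2}$ in every dimension. For a switched linear dynamical system (SLDS), they obtained concentration only for independent samples, and left the single trajectory open.

There is also a quantitative obstacle. The ergodic theory of an SLDS rests on a minorization constant, which measures the overlap of the transition laws from two typical states. These states are at distance of order $\sqrt n$, so the overlap is exponentially small. For example, the sample size in Naeem and Pajic (2020) is proportional to $n/\beta$, with a minorization constant $\beta\le(2\pi)^{-n/2}$. We show that the geometry of the switching regions decides whether such a loss is real.

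**Related work.** Process-level transport-entropy (T-E) inequalities under Wasserstein contraction are due to Djellout, Guillin and Wu (2004). Couplings such as those of Eberle and Majka (2019) need contraction only at large distances. An SLDS generally has neither property in the Euclidean metric, because its jumps across the switching surfaces are unbounded. Concentration for geometrically ergodic chains (Dedecker and Gouëzel, 2015; Wintenberger, 2017; Havet et al., 2020) takes the minorization or mixing constants as input, and Naeem and Pajic (2022b) assume a hyperboundedness estimate. Wang and Tyagi (2026) treat switching that is independent of the state. We know of no earlier bound that is subexponential in $n$ for general polyhedral switching.

Several of our tools are borrowed. Log-concavity was used for dimension-free filtering by Whiteley (2021). The contraction in Lemma 2 is a variant of the backward-step estimate for the proximal sampler (Chen et al., 2022). Steering a process and paying for the control in entropy is the method of generalized couplings (see Butkovsky et al., 2020). Proposition 6 follows the weak Harris theorem of Hairer, Mattingly and Scheutzow (2011). The main new ingredients are Lemma 3 and Proposition 4.

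**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\chi_E$ for an indicator, and $\langle r\rangle_\mu=\int r\,d\mu$. Relative entropy is $\mathrm{Ent}(\nu\|\mu)$, mutual information is $I(\cdot\,;\cdot)$, and total variation takes values in $[0,1]$. The Wasserstein distance of order one is $\mathcal W$. Trajectories carry the metric $\sum_{t\le N}\|x_t-y_t\|$. We write $\mu\in\mathcal T_1(K)$ if $\mathcal W(\nu,\mu)\le\sqrt{2K\,\mathrm{Ent}(\nu\|\mu)}$ for all $\nu$. The letter $C$ denotes a universal constant that may change from line to line.

### 1.1 Problem Statement

Let $\mathcal M_1,\dots,\mathcal M_M$, with $M\ge2$, be nonempty convex Borel sets that partition $\mathbb R^n$. Let $j(x)$ be the index of the region containing $x$. We consider

$$x_{t+1}=F(x_t)+w_{t+1},\qquad F(x)=A_{j(x)}x+b_{j(x)},\qquad w_t\sim\mathcal N(0,I_n)\ \text{i.i.d.}\tag{1}$$

We assume $\|A_j\|_2\le\gamma$ and $\|b_j\|\le b$. Since $\gamma$ is only an upper bound, we take $\gamma\in[1/2,1)$. No continuity of $F$ is assumed.

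Let $P$ be the transition kernel and $\mu_x^N$ the law of $(x_1,\dots,x_N)$ given $x_0=x$. By Harris' theorem (Hairer and Mattingly, 2011), with Lyapunov function $\|x\|$, the chain converges to a unique invariant law $\mu_\infty$. We ask:

- Can switching between stable modes make convergence slow in high dimension?
- Does $\mu^N_x$ satisfy a T-E inequality whose constant is linear in $N$ and polynomial in $n$ and $M$?
- How do the answers depend on the stability margin?

### 1.2 Contribution and Main Results

Set

$$\sigma^2=\frac1{1-\gamma^2},\qquad h=\log M+b^2,\qquad \Lambda=\sum_{k\ge1}\frac{\gamma^{2k}}{1-\gamma^{2k}} .$$

From $k\gamma^{k-1}\le\sum_{i<k}\gamma^{2i}\le k$ we get $\sigma^2\log\sigma^2\le\Lambda\le\sigma^2\log(2\sigma^2)$. Our upper bounds involve one constant,

$$\tau=e^{C\Lambda h}=\big(Me^{b^2}\big)^{C\Lambda}.$$

- *The rate of convergence is dimension-free.* After a burn-in logarithmic in $n$, the distance to $\mu_\infty$ decays like $e^{-t/\tau}$ (Theorem 7).
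- *One trajectory suffices.* We have $\mu_x^N\in\mathcal T_1\big(\tau n(N+\|x\|^2)\big)$ (Theorem 8).
- *The bounds have the right form.* For $b=0$, neither holds with $\tau$ replaced by $M^\lambda$ when $\lambda<\Lambda$, and the factor $n$ is necessary (Theorem 9).
- *Convexity cannot be dropped.* A ball and its complement give exponentially slow mixing (Proposition 10).

The main idea is as follows. Given its past modes, the state has a strongly log-concave law. Take two such states $X$ and $Y$, both centred. Convexity lets the system started from $X$ imitate the system started from $X+Y$, at an entropy cost that does not depend on $n$. The same is true of $Y$, so the two futures overlap.

**Outline of paper.** Section 2 proves the overlap estimate. Section 3 turns it into mixing and concentration. Section 4 gives the lower bounds.

## 2 Dimension-Free Minorization via Log-Concavity

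### 2.1 Preliminaries

A law is *$s$-strongly log-concave* ($s$-SLC) if it has a density $e^{-U}$ such that $U(x)-\|x\|^2/(2s)$ is convex, with values in $(-\infty,\infty]$. We use the following standard facts (Prékopa, 1973; Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000).

**Lemma 1.**

(a) *Marginals of log-concave functions are log-concave.*

(b) *The $s$-SLC property is preserved by products of measures and by reweighting with a log-concave function, in particular by conditioning on a convex set. If $X$ is $s$-SLC, $A$ is a matrix and $w$ is an independent standard Gaussian, then $AX+w$ is $(\|A\|_2^2s+1)$-SLC.*

(c) *Let $\mu$ be $s$-SLC. If $\nu=G\mu$ is a probability measure with $G$ smooth and positive, then $\mathrm{Ent}(\nu\|\mu)\le\frac s2\int\|\nabla\log G\|^2d\nu$. Moreover, the covariance of $\mu$ is at most $sI$, and every probability measure $\nu$ of finite relative entropy satisfies*

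$$\|\operatorname{mean}(\nu)-\operatorname{mean}(\mu)\|^2\le 2s\,\mathrm{Ent}(\nu\|\mu).\tag{2}$$

*Inequality (2) also holds when $\mu$ is the image of an $s$-SLC law under a linear contraction.*

For a sequence of modes, write $J_t=(j_1,\dots,j_t)$ and $\Phi_t=A_{j_{t-1}}\cdots A_{j_1}$, with $\Phi_1=I_n$. Since $\gamma^2\sigma^2+1=\sigma^2$, part (b) gives, for any trajectory of (1) and any $s\ge\sigma^2$:

$$x_1\text{ is $s$-SLC}\quad\Longrightarrow\quad x_t\text{ is $s$-SLC given $J_{t-1}$, and also given $J_t$.}\tag{3}$$

This remains true if we add a control that depends only on the past modes.

Let $L$ be the power of two with $2\sigma^2\le L<4\sigma^2$, and let $\kappa=2\gamma^2/(1+\gamma^2)<1$. Throughout this section we fix an orthogonal projection $\Pi$ of rank $d\ge1$ and an integer $T>L$ with

$$\kappa^{T-L}\sigma^2d\le1.\tag{4}$$

Let $Z$ be a random vector independent of the noise. Run (1) from $z_1=Z+w_1$, put $j_t=j(z_t)$, and define the *output*

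$$O=(j_1,\dots,j_T,v),\qquad v=\Pi z_{T+1}.$$

We denote its law by $\mathsf Q_Z$.

### 2.2 Information Carried by the Switching Signal

**Lemma 2.** *If $z_1$ is $2\sigma^2$-SLC, then $I(w_1,\dots,w_L;O)\le(L+2\sigma^2)\log M+1$.*

*Proof.* Put $U_t=j_t$ for $t<T$, and $U_T=(j_T,v)$. Fix $L<t\le T$ and condition on a value of $J_{t-1}$ of positive probability.

Let $\theta_r(z)$ be the probability, starting from $z_r=z$, of seeing the prescribed modes at times $r,\dots,t-1$, with $\theta_t=1$. This function is log-concave by Lemma 1(a). The conditioned process $(z_1,\dots,z_t)$ is a Markov chain with kernels

$$K_r(z,dy)\propto e^{-\|y-A_{j_r}z-b_{j_r}\|^2/2}\,\theta_{r+1}(y)\,dy .$$

These kernels are $1$-SLC. The marginals $\mu_r$ of the chain are $2\sigma^2$-SLC, by (3) and Lemma 1(b).

Now condition also on a value of $U_t$. The marginals become $\nu_r=G_r\mu_r$, where $G_t$ is bounded and $G_r=K_rG_{r+1}$. The kernels become $K'_r(z,dy)=G_{r+1}(y)K_r(z,dy)/G_r(z)$. For $r<t$, the function $G_r$ is smooth and positive, and

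$$\nabla\log G_r(z)=A_{j_r}^{\top}\big(\operatorname{mean}K'_r(z,\cdot)-\operatorname{mean}K_r(z,\cdot)\big).$$

Write $H_r=\mathrm{Ent}(\nu_r\|\mu_r)$. Applying Lemma 1(c) to $\mu_r$ and then (2) to the kernels gives

$$H_r\le2\sigma^2\gamma^2\int\mathrm{Ent}\big(K'_r(z,\cdot)\,\|\,K_r(z,\cdot)\big)\,\nu_r(dz)=2\sigma^2\gamma^2(H_{r+1}-H_r).$$

The equality is the chain rule, because the relative density of the pair $(z_r,z_{r+1})$ is $G_{r+1}(z_{r+1})$. Hence $H_r\le\kappa H_{r+1}$.

Given $J_{t-1}$ and $z_L$, the noises $w_1,\dots,w_L$ are independent of $U_t$. Averaging the last inequality therefore gives

$$I(w_1,\dots,w_L;U_t\mid J_{t-1})\le I(z_L;U_t\mid J_{t-1})\le\kappa^{t-L}I(z_t;U_t\mid J_{t-1}).$$

For $t<T$, the last mutual information is at most $\log M$. For $t=T$, it is at most $\log M+\sigma^2d$. Indeed, given $J_T$, the vector $v$ is a signal of total variance at most $2\sigma^2d$ plus a standard Gaussian.

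Sum over $t$, and add $L\log M$ for $J_L$. The claim follows from (4) and $\sum_{i\ge1}\kappa^i\le2\sigma^2$. ∎

### 2.3 The Cost of Adding an Independent State

Call $X$ *admissible* if $X=A\hat X$, where $\|A\|_2\le\gamma$ and $\hat X$ is $\sigma^2$-SLC with mean zero.

**Lemma 3.** *If $X$ and $Y$ are independent and admissible, then $\mathrm{Ent}(\mathsf Q_{X+Y}\|\mathsf Q_X)\le C\Lambda h$.*

*Proof.* **Step 1: a log-concave likelihood.** Let $\xi=(\hat X,w_1,\dots,w_T)$, and let $\Gamma$ be its law. Fix a value $O=(j_1,\dots,j_T,v)$. Let $x_r(\xi)$ be the trajectory from $x_1=X+w_1$ when the modes $j_r$ are imposed regardless of the state. It is affine in $\xi$.

For $y=(y_1,\dots,y_T)\in(\mathbb R^n)^T$, put $\zeta_r=x_r(\xi)+\Phi_ry_r$ and

$$\psi_O(\xi,y)=g\big(v-\Pi(A_{j_T}\zeta_T+b_{j_T})\big)\prod_{r=1}^T\chi_{\mathcal M_{j_r}}(\zeta_r),\qquad\varphi_O(y)=\int\psi_O(\xi,y)\,\Gamma(d\xi).$$

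Here $g$ is the standard Gaussian density on the range of $\Pi$. The function $\varphi_O$ is bounded, and it is log-concave by Lemma 1(a).

Let $dO$ be counting measure in the modes times Lebesgue measure in $v$. Then $\varphi_O(0)$ is the density of $\mathsf Q_X$. From now on, $O$ is the output generated from $X+Y$, and $q(O)$ is its density. Its conditional density given $(\xi,Y)$ is $\psi_O(\xi,(Y,\dots,Y))$.

**Step 2: averaging weights.** For $0\le p\le\log_2L$, let $\alpha(2^p)\in\mathbb R^L$ be the uniform probability vector on $\{1,\dots,L/2^p\}$. Define $\alpha(r)$ between consecutive powers of two by linear interpolation. Put $\alpha(0)=0$, and $\alpha(r)=(1,0,\dots,0)$ for $r\ge L$.

For $i\ge2$, let $s_i=2^{p+1}$, where $L/2^{p+1}<i\le L/2^p$. Then

$$\alpha_i(r)=0\ \text{ for }r\ge s_i,\qquad\sum_{i\ge2}s_i=L\log_2L.\tag{5}$$

The vectors $\alpha(1)$ and $\alpha(2^{p+1})-\alpha(2^p)$ are mutually orthogonal, with squared norms $1/L$ and $2^p/L$. The $p$-th difference is spread over $2^p$ equal steps. Bessel's inequality thus gives, for any vectors $m^1,\dots,m^L$,

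$$\sum_{r\ge1}\Big\|\sum_i\big(\alpha_i(r)-\alpha_i(r-1)\big)m^i\Big\|^2\le\frac1L\sum_i\|m^i\|^2.\tag{6}$$

**Step 3: resampling.** Let $Y^1=Y$. Given $(\xi,Y,O)$, draw $Y^2,\dots,Y^L$ independently, where $Y^i$ has the law of $Y$ conditioned on the set

$$E_i=\{y\in\mathbb R^n:\ x_r(\xi)+\Phi_ry\in\mathcal M_{j_r}\text{ for all }r\le s_i\}.$$

Each $Y^i$ has the same marginal law as $Y$. The mass $\pi_i$ of $E_i$ under that law is the conditional probability of the observed word $J_{s_i}$ given $\xi$. Hence

$$\mathbb E\log(1/\pi_i)\le s_i\log M.\tag{7}$$

Write $\mathbf Y=(Y^1,\dots,Y^L)$, and let $q(O,\mathbf Y)$ be the density of $(O,\mathbf Y)$ with respect to $dO\otimes\mathrm{Law}(Y)^{\otimes L}$. The conditional density of $\xi$ given $(O,\mathbf Y)$, with respect to $\Gamma$, is

$$\frac{\psi_O(\xi,(Y,\dots,Y))}{q(O,\mathbf Y)}\prod_{i\ge2}\frac{\chi_{E_i}(Y^i)}{\pi_i}.\tag{8}$$

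Put $\bar Y_r=\sum_i\alpha_i(r)Y^i$. Wherever (8) is positive, (5) and convexity of the regions give $x_r(\xi)+\Phi_r\bar Y_r\in\mathcal M_{j_r}$ for every $r$. Also $\bar Y_T=Y$. On that set, therefore,

$$\psi_O(\xi,\bar Y)=\psi_O(\xi,(Y,\dots,Y)).\tag{9}$$

**Step 4: moving the conditional mean into the noise.** Let

$$m^i=\mathbb E[Y^i\mid O],\qquad\bar m_r=\sum_i\alpha_i(r)m^i,\qquad u_r=\Phi_r(\bar m_r-\bar m_{r-1}).$$

Then $u_r=0$ for $r>L$. By (6) and $L\ge2\sigma^2$,

$$\|u\|^2\le\frac1{2\sigma^2}\sum_i\|m^i\|^2.\tag{10}$$

Replacing $w$ by $w+u$ adds $\Phi_r\bar m_r$ to $x_r(\xi)$. This change of variables, followed by (8) and (9), gives

$$\begin{aligned}\varphi_O(\bar Y-\bar m)&=\int\psi_O(\xi,\bar Y)\,e^{-\langle u,w\rangle-\|u\|^2/2}\,\Gamma(d\xi)\\&\ge q(O,\mathbf Y)\;\mathbb E\Big[e^{-\langle u,w\rangle-\|u\|^2/2}\prod_{i\ge2}\pi_i\ \Big|\ O,\mathbf Y\Big].\end{aligned}\tag{11}$$

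Given $O$, the vector $\bar Y-\bar m$ has mean zero. By log-concavity,

$$\log\varphi_O(0)\ge\mathbb E[\log\varphi_O(\bar Y-\bar m)\mid O].$$

Since $Y$ is centred, (2) and (10) give

$$\mathbb E[\log q(O,\mathbf Y)\mid O]-\log q(O)=\mathrm{Ent}\big(\mathrm{Law}(\mathbf Y\mid O)\,\|\,\mathrm{Law}(Y)^{\otimes L}\big)\ge\|u\|^2 .$$

Take logarithms in (11), apply Jensen's inequality, and use the last two displays. With $\bar w=\mathbb E[(w_1,\dots,w_L)\mid O]$, we obtain

$$\log\frac{q(O)}{\varphi_O(0)}\le\sum_{i\ge2}\mathbb E[\log(1/\pi_i)\mid O]+\langle u,\bar w\rangle-\tfrac12\|u\|^2 .$$

The last two terms sum to at most $\frac12\|\bar w\|^2$. By (2), $\frac12\mathbb E\|\bar w\|^2\le I(w_1,\dots,w_L;O)$. Lemma 2 applies, since $X+Y+w_1$ is SLC with parameter $2\gamma^2\sigma^2+1\le2\sigma^2$. Together with (5) and (7), this gives

$$\mathrm{Ent}(\mathsf Q_{X+Y}\|\mathsf Q_X)\le(L\log_2L+L+2\sigma^2)\log M+1\le C\Lambda h.\qquad∎$$

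### 2.4 Centring by Feedback

It is convenient to record the state before the noise is added. The *chain from $a\in\mathbb R^n$* is

$$a_0=a,\qquad x_t=a_{t-1}+w_t,\qquad a_t=F(x_t).$$

Fix $k\ge L$. The *trimmed chain* $(\bar x_t,\bar a_t)$ starts at time $k$ from $\bar a_k=a_k-\Phi_{k+1}a$, and then follows the same recursion with the same noise. Trimming deletes the linear contribution of $a$ but keeps its effect on the first $k$ modes.

**Proposition 4.** *There is $\beta\in[e^{-C\Lambda h},1]$, independent of $n,k,\Pi$ and $T$, such that for all $a,a'$ the two trimmed chains satisfy*

$$\big\|\mathrm{Law}(\Pi\bar x_{k+T+1})-\mathrm{Law}(\Pi\bar x'_{k+T+1})\big\|_{TV}\le1-\beta .$$

*Proof.* **Step 1: a control that centres the state.** Replace $w_{t+1}$ by $w_{t+1}+u_{t+1}$, where $u_{t+1}$ is a function of $J_t$. In this controlled system let

$$m_t=\mathbb E[x_t\mid J_t]-\Phi_ta .$$

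Revealing one mode changes the conditional law of the state by an average relative entropy of at most $\log M$. By (2), (3) and orthogonality, $\mathbb E\|m_1\|^2\le2\sigma^2\log M$ and

$$\mathbb E\|m_{t+1}\|^2\le\mathbb E\|A_{j_t}m_t+b_{j_t}+u_{t+1}\|^2+2\sigma^2\log M.\tag{12}$$

Choose recursively

$$u_{t+1}=-b_{j_t}-\tfrac1iA_{j_t}m_t\qquad\text{for }t=k+1-i,\quad i=L,L-1,\dots,1,$$

and let all other controls be zero.

Before the control starts, (12) and $\|A_jm+b_j\|^2\le\gamma\|m\|^2+b^2/(1-\gamma)$ give

$$\mathbb E\|m_{t+1}\|^2\le\gamma\,\mathbb E\|m_t\|^2+2\sigma^2h.$$

Thus $\mathbb E\|m_t\|^2\le4\sigma^4h\le L^2h$ for $t\le k+1-L$.

Put $e_i=\mathbb E\|m_{k+1-i}\|^2/i^2$. Then $e_L\le h$, and (12) gives $e_{i-1}\le e_i+2\sigma^2h/(i-1)^2$. So $e_i\le h+4\sigma^2h/i$, and

$$\mathbb E\|u\|^2\le2\sum_{i=1}^L(b^2+e_i)\le4Lh+8\sigma^2h(1+\log L)\le C\Lambda h .$$

Let $\omega=J_k$. By the choice of $u_{k+1}$, the trimmed state of the controlled system is

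$$\bar x_{k+1}=X_\omega+w_{k+1},\qquad X_\omega=A_{j_k}\big(x_k-\mathbb E[x_k\mid\omega]\big).$$

Given $\omega$, the vector $X_\omega$ is admissible by (3).

**Step 2: a common output law.** Let $p_\omega$ be the probability of $\omega$. Define $p'_{\omega'}$ and $X'_{\omega'}$ from $a'$ in the same way, with independent noise. Set

$$\mathsf Q=\sum_{\omega,\omega'}p_\omega p'_{\omega'}\,\mathsf Q_{X_\omega+X'_{\omega'}} .$$

This law is symmetric in $a$ and $a'$.

Let $\mathsf G$ be the standard Gaussian law of $w=(w_1,\dots,w_{k+T+1})$, and let $\mathsf G_\omega$ be its conditional law given $\omega$. The conditioning set is convex, so $\mathsf G_\omega$ is $1$-SLC. Under $\mathsf G_\omega$, the output of $z_r=\bar x_{k+r}$ has law $\mathsf Q_{X_\omega}$.

Reweight $\mathsf G_\omega$ by a function of the output, so as to obtain a law $\nu_\omega$ with output law $\sum_{\omega'}p'_{\omega'}\mathsf Q_{X_\omega+X'_{\omega'}}$. By Lemma 3 and convexity of entropy, this is possible and $\mathrm{Ent}(\nu_\omega\|\mathsf G_\omega)\le K:=C\Lambda h$.

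Now draw $\omega\sim p$, then $w\sim\nu_\omega$, and put $\tilde w=w+u(\omega)$. The *uncontrolled* chain from $a$, driven by $\tilde w$, has first modes $\omega$, and its trimmed output has law $\mathsf Q$. In particular $\tilde w$ determines $\omega$. A change of variables then gives

$$\mathrm{Ent}(\mathrm{Law}(\tilde w)\|\mathsf G)=\sum_\omega p_\omega\Big(\mathrm{Ent}(\nu_\omega\|\mathsf G_\omega)+\langle u(\omega),\operatorname{mean}\nu_\omega\rangle+\tfrac12\|u(\omega)\|^2\Big).$$

The control is predictable, so $\sum_\omega p_\omega\langle u(\omega),\operatorname{mean}\mathsf G_\omega\rangle=0$. By (2), $\|\operatorname{mean}\nu_\omega-\operatorname{mean}\mathsf G_\omega\|^2\le2K$. The displayed entropy is therefore at most $2K+\mathbb E\|u\|^2\le K':=C\Lambda h$.

Let $\mathsf P$ and $\mathsf P'$ be the output laws of the trimmed chains from $a$ and $a'$ under Gaussian noise. Data processing and symmetry give $\mathrm{Ent}(\mathsf Q\|\mathsf P)\le K'$ and $\mathrm{Ent}(\mathsf Q\|\mathsf P')\le K'$. By Jensen's inequality, $\int\sqrt{d\mathsf P\,d\mathsf P'}\ge e^{-K'}$. By Cauchy–Schwarz, $1-\|\mathsf P-\mathsf P'\|_{TV}\ge\frac12e^{-2K'}$. ∎

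## 3 Concentration via a Single Trajectory

In this section $f\lesssim g$ means $f\le e^{C\Lambda h}g$. Universal constants, and the numbers $\sigma,M,h,\Lambda$ and $1/\beta$, are all $\lesssim1$.

### 3.1 A Norm Adapted to the Switching Surfaces

For each pair of regions, choose a hyperplane that weakly separates them. There are at most $M^2/2$ such hyperplanes. Let $\mathcal C$ contain one unit normal for each. Let $\mathcal A_r$ be the set of products of $r$ system matrices, with $\mathcal A_0=\{I_n\}$. Put $\rho=\sqrt\gamma$, so that $1/(1-\rho)\le4\sigma^2$, and define

$$\|x\|_*=\max\Big\{\frac{\|x\|}{\sqrt n},\ \sup_{r\ge0}\ \max_{c\in\mathcal C,\ \Phi\in\mathcal A_r}\rho^{-r}|\langle c,\Phi x\rangle|\Big\}.$$

Then

$$\|x\|/\sqrt n\le\|x\|_*\le\|x\|,\qquad\|A_jx\|_*\le\rho\|x\|_* .$$

The usual bound on a maximum of Gaussian variables gives

$$\mathbb E\|w_1\|_*^2\le1+C\sum_{r\ge0}\gamma^r(r+2)\log M\lesssim1.$$

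Since $\|\cdot\|_*$ is $1$-Lipschitz, Gaussian concentration gives

$$\mathbb E\exp(\|w_1\|_*^2/\tau_1)\le2\quad\text{for some }\tau_1\lesssim1.\tag{13}$$

Let $W_t=\sum_{s=1}^t\rho^{t-s}\|w_s\|_*+b/(1-\rho)$. Choose $1\le B\lesssim1$ with $\mathbb EW_t^2\le B^2$ for all $t$. Unrolling the recursion gives

$$\|a_t\|_*\le\rho^t\|a\|_*+W_t,\qquad\|x_t\|_*\le\rho^{t-1}\|a\|_*+W_t,\qquad\|\bar x_t\|_*\le W_t.\tag{14}$$

Letting $t\to\infty$ shows that $\int\|x\|_*^2\,d\mu_\infty\le B^2$.

**Lemma 5.** *Drive the chains from $a$ and $a'$ by the same noise. The probability that their modes ever differ is at most $\sigma^2M^2\|a-a'\|_*$.*

*Proof.* Suppose the first $r$ modes agree. Then $x_{r+1}-x'_{r+1}=\Phi(a-a')$, where $\Phi\in\mathcal A_r$ is determined by the past. The next modes can differ only if a separating hyperplane meets the segment $[x_{r+1},x'_{r+1}]$.

For the hyperplane with normal $c$, this confines $\langle c,w_{r+1}\rangle$ to an interval of length at most $\rho^r\|a-a'\|_*$. Sum over the hyperplanes and over $r$, and bound the Gaussian density by $1/2$. ∎

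Set $\eta=1/(16\sigma^2M^2)$, and define the bounded metric $\delta(a,a')=\min\{1,\|a-a'\|_*/\eta\}$. Under common noise, Lemma 5 gives

$$\mathbb E\,\delta(a_t,a'_t)\le\big(\rho^t+\tfrac1{16}\big)\|a-a'\|_*/\eta.\tag{15}$$

### 3.2 Convergence at a Dimension-Free Rate

**Proposition 6.** *There is $\tau_0\lesssim1$ such that the chains from any $a$ and $a'$ can be coupled with*

$$\mathbb E\big[\|x_t-x'_t\|_*+\|a_t-a'_t\|_*\big]\le\tau_0\,e^{-t/\tau_0}\big(1+\|a\|_*+\|a'\|_*\big)\qquad\text{for all }t\ge1.$$

*Proof.* Let $k\ge L$ be minimal with $\rho^k\le\beta\eta/(36B)$. Let $\Pi$ be the projection onto the span of

$$\{\Phi^\top c:\ c\in\mathcal C,\ \Phi\in\mathcal A_r,\ r<k\}.$$

Its rank is at most $M^{k+2}$. Let $T>L$ be minimal with (4). Since $T$ is logarithmic in the rank, the block length $S=2k+T$ satisfies $S\lesssim1$. Write $V=\|a\|_*^2+\|a'\|_*^2$ and $R=16B^2$.

**Step 1: bringing two chains close.** We claim that if $V\le R$, then some coupling satisfies

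$$\mathbb E\,\delta(a_S,a'_S)\le1-\beta/2.\tag{16}$$

By Proposition 4, the trimmed chains can be coupled so that $\Pi\bar x_{k+T+1}=\Pi\bar x'_{k+T+1}$ with probability at least $\beta$. Continue them with common noise.

On this event their next $k$ modes agree almost surely. Indeed, after $r<k$ agreements, the difference of the states is orthogonal to every $c\in\mathcal C$. The modes can then differ only if the states lie on a separating hyperplane, which has probability zero. By (14),

$$\mathbb E\,\delta(\bar a_S,\bar a'_S)\le1-\beta+2\rho^kB/\eta .$$

Also $\|a_k-\bar a_k\|_*\le\rho^k\|a\|_*\le4B\rho^k$. So (15) gives $\mathbb E\,\delta(a_S,\bar a_S)\le8B\rho^k/\eta$, and the same holds for $a'$. Gluing the three couplings gives the bound $1-\beta+18B\rho^k/\eta$, which proves (16).

**Step 2: contraction over one block.** Let $D=\sqrt{\delta(a,a')(1+\beta V/R)}$. Write $\delta_S,V_S,D_S$ for the corresponding quantities at time $S$.

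Under any coupling, (14) gives $\mathbb EV_S\le2\rho^{2S}V+4B^2\le\frac12\max\{V,R\}$. Hence

$$(\mathbb ED_S)^2\le\mathbb E\delta_S\cdot\Big(1+\frac{\beta\max\{V,R\}}{2R}\Big).$$

There are three cases.

- If $\delta(a,a')<1$, use common noise. By (15), $\mathbb E\delta_S\le\delta(a,a')/8$, so $(\mathbb ED_S)^2\le\frac3{16}D^2$.
- If $\delta(a,a')=1$ and $V>R$, use any coupling. Then $(\mathbb ED_S)^2\le\frac{1+\beta/2}{1+\beta}D^2$.
- If $\delta(a,a')=1$ and $V\le R$, use an optimal coupling of the endpoints for $\delta$. By (16), $(\mathbb ED_S)^2\le(1-\beta/2)(1+\beta/2)D^2$.

In all cases $\mathbb ED_S\le e^{-\beta^2/8}D$. The optimal coupling can be chosen measurably (Villani, 2009, Corollary 5.22). We extend it to the whole block by sampling each path conditionally on its endpoint. Repeating this construction on successive blocks couples the two chains for all time.

**Step 3: times inside a block.** Let $1\le t\le S$. By (14), both $\|x_t-x_t'\|_*$ and $\|a_t-a_t'\|_*$ have $L^2$ norm $\lesssim\sqrt{1+\beta V/R}$. If $\delta(a,a')=1$, their means are therefore $\lesssim D$.

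If $\delta(a,a')<1$, both distances are at most $\delta(a,a')$ unless the modes differ. By Lemma 5, this has probability at most $\delta(a,a')$. Cauchy–Schwarz again shows that their means are $\lesssim D$.

Combine this with Step 2, and use $D\lesssim1+\|a\|_*+\|a'\|_*$ and $S/\beta^2\lesssim1$. ∎

**Theorem 7.** *There is a universal constant $C$ such that, with $\tau=(Me^{b^2})^{C\Lambda}$, every system (1) satisfies the following for all $x\in\mathbb R^n$ and $t\ge1$:*

$$\mathcal W\big(P^t(x,\cdot),\mu_\infty\big)\le\tau\sqrt n\,(1+\|x\|)\,e^{-t/\tau},\tag{17}$$

$$\|P^t(x,\cdot)-\mu_\infty\|_{TV}\le\tau\,e^{-(t-t_0)/\tau},\qquad t_0=4\sigma^2\log\big(n(1+\|x\|)\big).\tag{18}$$

*Proof.* For (17), apply Proposition 6 with $a=F(x)$ and $a'=F(x')$, where $x'\sim\mu_\infty$. Then use $\|\cdot\|\le\sqrt n\,\|\cdot\|_*$.

For (18), couple the chain with a stationary copy in three stages. First run both for $t_1=\lceil4\sigma^2\log(1+\|x\|)\rceil$ steps. By (14), $\mathbb E\|a_{t_1}\|_*+\mathbb E\|a'_{t_1}\|_*\lesssim1$.

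Next use Proposition 6 for $s$ steps. The resulting distance $\Delta=\|a_{t_1+s}-a'_{t_1+s}\|_*$ satisfies $\mathbb E\Delta\lesssim e^{-s/\tau_0}$.

Then use common noise for $t_2=\lceil\sigma^2\log n\rceil$ steps. Except with conditional probability $\sigma^2M^2\Delta$, the modes agree and the Euclidean distance falls to at most $\gamma^{t_2}\sqrt n\,\Delta\le\Delta$.

Finally, $\|\mathcal N(a,I_n)-\mathcal N(a',I_n)\|_{TV}\le\|a-a'\|$. One more step therefore leaves a total variation distance $\lesssim e^{-s/\tau_0}$. Since $t_1+t_2+1\le t_0+3$, this proves (18) for $t\ge t_0+3$. For smaller $t$, the bound is trivial when $C$ is large. ∎

A burn-in logarithmic in $n$ is already needed for $F(x)=\gamma x$ started from $0$.

**Decay of correlation.** Let $r$ be $1$-Lipschitz. Proposition 6 gives $|P^tr(x)-\langle r\rangle_{\mu_\infty}|\lesssim\sqrt n(1+\|x\|_*)e^{-t/\tau_0}$. Also $|r(x)-r(0)|\le\sqrt n\|x\|_*$. In stationarity, therefore,

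$$|\mathrm{Cov}(r(x_0),r(x_t))|\le\tau n\,e^{-t/\tau}.$$

### 3.3 The Process-Level Transport-Entropy Inequality and its Consequences for Sampling

**Theorem 8.** *There is a universal constant $C$ such that, with $\tau=(Me^{b^2})^{C\Lambda}$, every system (1) satisfies*

$$\mu^N_x\in\mathcal T_1\big(\tau n(N+\|x\|^2)\big)\qquad\text{for all }x\in\mathbb R^n,\ N\ge1.$$

*Moreover, for every $1$-Lipschitz reward $r$ and every $\epsilon>0$,*

$$\mu_x^N\Bigg[\bigg|\frac1N\sum_{t=1}^Nr(x_t)-\langle r\rangle_{\mu_\infty}\bigg|>\frac{\tau\sqrt n(1+\|x\|)}N+\epsilon\Bigg]\le2\exp\bigg(-\frac{N^2\epsilon^2}{2\tau n(N+\|x\|^2)}\bigg).\tag{19}$$

*Proof.* By Bobkov and Götze (1999), $\mathcal T_1(K)$ is equivalent to $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le K\lambda^2/2$ for all $1$-Lipschitz $f$ and all real $\lambda$. Put $N_x=N+\|x\|^2$. After dividing $f$ by $\sqrt n$, it suffices to prove

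$$\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\lesssim\lambda^2N_x\tag{20}$$

for every $f$ that is $1$-Lipschitz with respect to $\sum_t\|x_t-y_t\|_*$.

*Small $\lambda$.* Let $f_t=\mathbb E[f\mid x_1,\dots,x_t]$. By Proposition 6, replacing the last argument $y$ of $f_t$ by $y'$ changes its value by $\lesssim1+\|y\|_*+\|y'\|_*$. Hence

$$|f_t-f_{t-1}|\lesssim1+\|x_{t-1}\|_*+\|w_t\|_* .$$

A centred variable $Z$ with $\mathbb Ee^{Z^2/s}\le2$ satisfies $\mathbb Ee^{\lambda Z}\le e^{Cs\lambda^2}$ (Vershynin, 2018, Proposition 2.5.2). By (13), there is thus $\tau_2\lesssim1$ such that, for all $\lambda$,

$$\mathbb E\big[e^{\lambda(f_t-f_{t-1})}\mid x_1,\dots,x_{t-1}\big]\le\exp\big(\tau_2\lambda^2(1+\|x_{t-1}\|_*^2)\big).$$

Let $G=\sum_{t=0}^{N-1}(1+\|x_t\|_*^2)$. Iterating this bound with $2\lambda$ gives $\mathbb Ee^{2\lambda(f-\mathbb Ef)-4\tau_2\lambda^2G}\le1$. By Cauchy–Schwarz,

$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\big(\mathbb Ee^{4\tau_2\lambda^2G}\big)^{1/2}.$$

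By (14) and Young's convolution inequality, $G\lesssim N_x+\sum_{t\le N}\|w_t\|_*^2$. By (13) and Jensen's inequality, $\mathbb Ee^{s\|w_t\|_*^2}\le2^{s\tau_1}$ for $0\le s\le1/\tau_1$. This proves (20) for $|\lambda|\le\lambda_0$, where $1/\lambda_0\lesssim1$.

*Large $\lambda$.* By (14),

$$|f-f(0)|\le\sum_{t\le N}\|x_t\|_*\lesssim N_x+\sum_{t\le N}\|w_t\|_*.$$

By (13), $\log\mathbb Ee^{s\|w_t\|_*}\lesssim1+s^2$. So the left side of (20) is $\lesssim(1+\lambda^2)N_x$. This proves (20) for $|\lambda|>\lambda_0$.

Finally, the empirical average is $1/N$-Lipschitz, and summing (17) over $t$ bounds its bias. Chernoff's bound gives (19), after increasing $C$. ∎

In particular, from $x_0=0$ and for $\epsilon\le1$, one trajectory of length $C\tau n\epsilon^{-2}\log(2/p)$ estimates the stationary reward to accuracy $\epsilon$ with probability at least $1-p$.

## 4 Sharpness: The Roles of Stability and Convexity

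**Theorem 9.** *Fix $\gamma$ and $0<\lambda<\Lambda$. There are $\ell$ and $M_0$ with the following property. For all $M\ge M_0$ and $n\ge2\ell M$, some system (1) with $b=0$ satisfies:*

(i) *$\|P^t(0,\cdot)-\mu_\infty\|_{TV}\ge1/2$ for all $t\le M^\lambda$;*

(ii) *$\mu_0^N\notin\mathcal T_1(M^\lambda nN)$ for some $N$.*

*Proof.* Let $\sigma_s^2=\sum_{i=0}^{s-1}\gamma^{2i}$. By monotone convergence,

$$\Lambda_\ell:=\sum_{s=1}^{\ell-1}\Big(\frac{\sigma_{\ell-1}^2}{\sigma_s^2}-1\Big)\longrightarrow\sum_{s\ge1}\Big(\frac{\sigma^2}{\sigma_s^2}-1\Big)=\Lambda .$$

Fix $\ell\ge3$ with $\Lambda_\ell>\lambda$. Put $m=M-1$ and $\theta=\sigma_{\ell-1}\sqrt{2\log m}$. Limits below are taken as $m\to\infty$, and the constants $c_i>0$ depend only on $\gamma$ and $\ell$.

*The system.* Write $x=(x^1,\dots,x^\ell,y)$, with $x^i\in\mathbb R^m$ and $y\in\mathbb R^{n'}$. Then $n'\ge n/2$. Number the regions from $0$ to $m$:

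$$\mathcal M_0=\{x^\ell_i\le\theta\text{ for all }i\},\qquad\mathcal M_j=\{x^\ell_j>\theta,\ x^\ell_i\le\theta\text{ for }i<j\}.$$

These sets are convex and partition $\mathbb R^n$. Let $A_0=0$, and let $A_jx=\gamma(0,x^1,\dots,x^{\ell-1},y)$ for $j\ge1$. The system thus tests its last block at each step, and resets unless some coordinate exceeds $\theta$.

Start from $0\in\mathcal M_0$. Let the *age* $s_t\ge1$ be the time elapsed since the last visit to $\mathcal M_0$ strictly before $t$. Then

$$x_t^\ell=\sum_{i<\min(s_t,\ell)}\gamma^iw^{\ell-i}_{t-i}.$$

Different tests use disjoint blocks of noise. So the age is a Markov chain, which from $s$ returns to $1$ with probability

$$q_s=\mathbb P(\sigma_{\min(s,\ell)}Z\le\theta)^m,\qquad Z\sim\mathcal N(0,1),$$

and otherwise moves to $s+1$. Gaussian tail bounds give

$$m^{-c_1}\le1-q_s\le m^{1-\sigma_{\ell-1}^2/\sigma_s^2}\quad(s<\ell),\qquad q_\ell\le e^{-m^{c_2}}.$$

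The probability that a cycle reaches age $\ell$ is $p=\prod_{s<\ell}(1-q_s)$. The bounds above give

$$p\le m^{-\Lambda_\ell},\qquad q_1\to1,\qquad q_\ell/p\to0.$$

*Proof of (i).* The mean length of a cycle is at least $p/q_\ell$. Hence $\mu_\infty(\mathcal M_0)\le q_\ell/p\to0$.

If $x_t\notin\mathcal M_0$, then either age $\ell$ has been reached by time $t+1$, or a cycle passed its first test during the last $\ell$ steps. So

$$1-P^t(0,\mathcal M_0)\le(t+1)p+\ell(1-q_1).$$

This tends to $0$ uniformly over $t\le M^\lambda$, which proves (i).

*Proof of (ii).* Take $N=\lceil1/p\rceil$ and the $1$-Lipschitz function $f=\sum_{t\le N}\|y_t\|$. Given all the modes, $y_t\sim\mathcal N(0,\sigma_{s_t}^2I_{n'})$. The mean norm of a standard Gaussian in $\mathbb R^{n'}$ is at least $\sqrt{n'/2}$. Hence

$$\operatorname{Var}f\ge\operatorname{Var}\mathbb E[f\mid\text{modes}]\ge\frac n4\operatorname{Var}\Big(\sum_{t\le N}\sigma_{s_t}\Big).$$

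The number of cycles needed to reach age $\ell$ is geometric with parameter $p$. An unsuccessful cycle has length less than $\ell$, and has length $1$ with probability tending to one. The first time at age $\ell$, divided by $N$, therefore converges in law to a standard exponential variable $E$.

Since $Nq_\ell\to0$, the probability of a later reset before time $N$ tends to zero. Thus the bounded variable $N^{-1}\sum_{t\le N}\sigma_{s_t}$ converges in law to $1+(\sigma-1)(1-E)_+$, which is not constant. For large $M$ we get

$$\operatorname{Var}f\ge c_3nN^2>M^\lambda nN.$$

By the Bobkov–Götze criterion, $\mathcal T_1(K)$ implies $\operatorname{Var}f\le K$. This proves (ii). ∎

**Proposition 10.** *For every $\gamma$ there is $c>0$ such that, in every dimension $n$, some system with two Borel regions, $b=0$ and $\|A_j\|_2\le\gamma$ satisfies*

$$\|P^t(x,\cdot)-\mu_\infty\|_{TV}\ge\tfrac12-te^{-cn}\qquad\text{for all }t,$$

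*from some $x$ with $\|x\|\le\sigma\sqrt n$.*

*Proof.* Fix $\theta\in(1,\sigma^2)$. Let $A_1=0$ on the ball $\{\|x\|^2\le\theta n\}$, and $A_2=\gamma I_n$ on its complement. From inside the ball, the chain exits with probability $\mathbb P(\|w_1\|^2>\theta n)\le e^{-cn}$.

From outside, $\|\gamma x+w_1\|^2$ stochastically dominates a sum of $n$ independent copies of $(\gamma\sqrt\theta+Z)^2$. Their mean is $\gamma^2\theta+1>\theta$. By Chernoff's bound, the chain enters the ball with probability at most $e^{-cn}$.

Now start in a region of stationary mass at most $1/2$. ∎

## 5 Conclusion and discussion

For stable modes and convex regions, the relaxation time is controlled by the number of regions and the stability margin, whatever the dimension. For linear modes, the worst-case exponent of $M$ lies between $\Lambda$ and $C\Lambda$. It therefore grows like $(1-\gamma)^{-1}\log\frac1{1-\gamma}$ as $\gamma\to1$. Naeem and Pajic (2022a) observed that independent stationary samples from an SLDS depend on $\gamma$ much as in the linear case. Theorem 9 shows that a single trajectory can behave very differently.

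We have assumed that every mode is a Euclidean contraction, so expanding modes on bounded regions are not covered. It remains open whether similar bounds hold for degenerate noise, or for systems that are stable only because of their switching rule. We also do not know whether the worst-case exponent is exactly $\Lambda$.
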